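# Entropy of Samples in Mean-Field Microcanonical Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field microcanonical gradient descent generates $N$ samples at once by driving their average energy to a target. The entropy guarantee of Häggbom, Karlsmark and Andén is first order in the step size and deteriorates like $T/N$ in the number of steps $T$. This loss is real for the joint law of the batch, but we show that the samples inherit little of it. For any half of the batch, and in particular for a single sample, we prove a non-asymptotic bound in which $T/N$ is replaced by $T/N^2+\sqrt T/N$, without any convergence or nondegeneracy assumption. The guarantee then extends from order $N$ to order $N^2$ steps, and both this horizon and the coefficient of $T$ are optimal. For nondegenerate, geometrically converging descents we obtain a bound that is uniform in $T$. For the AR(1) energy, two particles are already enough to prevent entropy collapse.

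## 1 Introduction

A sampler that matches the statistics of the data is only useful if it also retains randomness. The reverse Kullback–Leibler divergence of a model $q$ from a distribution $p$,
$$\mathcal D_{\rm KL}(q\,\|\,p)=-H(q)-\mathbb E_q[\log p(X)],$$
makes this precise: when $p$ is bounded, no gain in likelihood can make up for a differential entropy $H(q)$ that tends to $-\infty$.

The microcanonical gradient descent model (MGDM) of Bruna and Mallat [3] is exposed to this failure. Given an energy $\Phi:\mathbb R^d\to\mathbb R^K$ with Jacobian $J$ and a target $\alpha$, it moves white noise towards the set $\{\Phi=\alpha\}$, which typically has no volume. Häggbom, Karlsmark and Andén [8] proposed a mean-field version (MF–MGDM), in which $N$ particles are updated by
$$x^{(n)}_{t+1}=x^{(n)}_t-\gamma J^\top(x^{(n)}_t)\big(\overline\Phi(\boldsymbol x_t)-\alpha\big),\qquad \overline\Phi(\boldsymbol x)=\frac1N\sum_{n=1}^N\Phi(x^{(n)}).$$

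Let $\rho_t=\|\overline\Phi(\boldsymbol X_t)-\alpha\|$ be the residual. Define the entropy rate of $k$ particles by
$$h_T^k=(kd)^{-1}H\big(X_T^{(1)},\dots,X_T^{(k)}\big),\qquad h_0=h_0^N .$$
If $\Phi$ is $\beta$-Lipschitz and each $\nabla\Phi_i$ is $\eta_0$-Lipschitz, the main theorem of [8] states that, up to $\mathcal O(\gamma^2)$ terms,
$$h_T^N\ \ge\ h_0-2\gamma\Big(\eta_0\sqrt K\sum_{t<T}\mathbb E\rho_t+\frac{K}{Nd}\beta^2T\Big).\tag{1}$$
For exchangeable particles, $h_T^k$ is nonincreasing in $k$ by Han's inequality [4, Section 17.6], so (1) also applies to each sample. However fast the residual decays, the bound loses a constant after order $N$ steps and then diverges. It therefore cannot explain the observation in [8] that MF–MGDM needs no early stopping.

We estimate $h_T^k$ directly for $k<N$. The descent mostly contracts $K$ directions of $\mathbb R^{Nd}$, and we show that the particles left out of the marginal absorb nearly all of this contraction. Leaving out $m$ particles divides the last term of (1) by $m$, up to a constant and additional terms that we quantify. This gain is optimal in general. Under nondegeneracy the term can be removed altogether. The algorithm itself is unchanged.

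Section 2 discusses earlier work. Section 3 removes the remainder from (1) and shows why the joint entropy cannot do much better. Section 4 states the main bounds, and Section 5 treats optimality and the AR(1) energy. Longer proofs are in the appendices.

## 2 Related work

The first entropy bound for the MGDM is due to Bruna and Mallat [3], and (1) extends it to batches. Both sum log-determinants of gradient steps, as does our Proposition 3.1, and both are linear in the total step length. We know of no later improvement for this algorithm. Moment guided diffusion [10] also comes with an entropy lower bound, but it is a different, stochastic sampler, and that bound concerns its McKean–Vlasov equation.

Uniform-in-time estimates of marginals in relative entropy are available for interacting diffusions [9], where they rely on the noise. For noiseless mean-field gradient descent, Glasgow and Bruna [7] prove uniform-in-time weak propagation of chaos when the root loss is integrable in time. This is the analogue of the sum in (1) being bounded. Their estimates concern the function represented by the particles and do not control densities.

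That a singular joint law can have regular marginals is familiar from the uniform measure on a sphere [5]. To obtain such a statement along a descent, we adapt two ideas from parabolic equations: the near-monotonicity of Dirichlet quotients [1, 2] and the squeezing property of Foias and Temam [6]. Averaged Jacobians and path-length estimates are standard in nonlinear least squares [11]. Our AR(1) analysis uses the known link between squared parametrizations and entropic mirror descent [12].

## 3 Collapse of the joint law

### 3.1 An illustrative example

Take $\Phi(x)=\beta(x_1,\dots,x_K)$, $\alpha=0$ and Gaussian white noise. Each step multiplies the batch means of the first $K$ coordinates by $\mu=1-\gamma\beta^2\in(0,1)$ and fixes the deviations from these means. Computing the covariance gives
$$h_T^k=h_0+\frac{K}{2kd}\log\Big(1-\frac kN\big(1-\mu^{2T}\big)\Big).\tag{2}$$
For $k=N$ the loss is at least $K\gamma\beta^2T/(Nd)$, so the last term of (1) has the correct order for the joint law. For $k=N-1$ the loss never exceeds $K\log N/(2(N-1)d)$.

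### 3.2 Joint entropy

We use Euclidean and operator norms, and assume the following from now on.

- **(A1)** $\Phi\in C^2$, $\|J(x)\|\le\beta$ and $\|J(x)-J(y)\|\le\eta\|x-y\|$, where $\beta>0$.
- **(A2)** The initial batch is exchangeable, $h_0$ is finite, and $\sigma^2:=d^{-1}\mathbb E\|X_0^{(1)}\|^2<\infty$.
- **(A3)** $\rho_0\le R$ almost surely, and $\gamma L\le1/4$, where $L=\beta^2+\eta R$.

(A1) is the hypothesis of [8], and one can take $\eta\le\eta_0\sqrt K$. (A3) quantifies the small step size needed for the steps to be invertible. White noise satisfies $\rho_0\le R$ for some $R$ if $\Phi$ is bounded. Otherwise one conditions it on this event, which preserves (A2).

The bounds are expressed through
$$S=\gamma\sum_{t<T}\rho_t,\qquad \Lambda=\eta\,\mathbb ES,\qquad a=\gamma\beta^2T,\qquad \underline h=h_0-\frac{\Lambda}{1-\gamma L}.$$
We also write $G_t=N^{-1}\sum_n (JJ^\top)(X_t^{(n)})$.

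**Proposition 3.1.** *For all $N$ and $T$,*
$$\underline h-\frac{Ka}{(1-\gamma L)Nd}\ \le\ h_T^N\ \le\ h_0+\Lambda-\frac{\gamma}{Nd}\sum_{t<T}\mathbb E\operatorname{Tr}G_t .$$

The lower bound is (1) with no remainder and with the factor $2$ reduced to $(1-\gamma L)^{-1}\le4/3$. The upper bound shows that the joint entropy decreases linearly whenever $\Lambda$ stays bounded and $\mathbb E\operatorname{Tr}G_t$ stays away from zero. The proof is in Appendix A.

## 4 Entropy of the samples

Let $h_\sigma=\frac12\log(2\pi e\sigma^2)\ge h_0$, and set
$$\Gamma=\frac{\beta\,\mathbb ES}{\sigma\sqrt d},\qquad \Upsilon=\Lambda+\Gamma+(h_\sigma-h_0).$$
For white noise $h_\sigma=h_0$, so $\Upsilon$ is a multiple of the sum that already appears in (1). The letter $C$ denotes absolute constants.

### 4.1 General energies

**Theorem 4.1.** *Assume (A1)–(A3). For all $T$, all $1\le m\le N/2$ and all $k\le N-m$,*
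$$h_T^k\ \ge\ \underline h-C\frac mN\Upsilon-\frac{CK}{Nd}\left(\frac am+\Lambda\sqrt{\frac{N(1+a)}{m}}+\log(Nd)\right).$$

With $m=\lfloor N/2\rfloor$, the term $Ka/(Nd)$ in (1) is replaced by a constant times
$$\frac Kd\left(\frac a{N^2}+\frac{\Lambda\sqrt{1+a}+\log(Nd)}{N}\right),$$
at an additional cost of $C\Upsilon$. A smaller $m$ makes that cost vanish as well. If $m=\lceil\sqrt{1+a}\,\rceil\le N/2$, then for all $k\le N-m$,
$$h_T^k\ \ge\ \underline h-C_{K,d}\,(1+\Upsilon)\Big(\frac{1+a}{N^2}\Big)^{1/4},$$
where $C_{K,d}$ depends only on $K$ and $d$. For bounded $\Upsilon$, all but a vanishing fraction of the batch thus has entropy rate at least $\underline h-o(1)$ as long as $a=o(N^2)$. The joint bound gives this only for $a=o(N)$.

The proof, in Appendix B, subtracts from the joint entropy the conditional entropy of $m$ particles given the others. The latter is very negative, because two descents whose endpoints differ only in these $m$ particles, along a contracting direction, must end exponentially close to each other.

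### 4.2 Nondegenerate energies

For $y=(y^{(1)},\dots,y^{(m)})\in\mathbb R^{md}$, define $\varsigma(y)\in[0,1]$ by
$$\varsigma(y)^2=\beta^{-2}\lambda_{\min}\Big(\frac1m\sum_{n\le m}(JJ^\top)(y^{(n)})\Big).$$
Let $\varsigma_T$ be its value on the last $m$ particles at time $T$.

**Theorem 4.2.** *Assume (A1)–(A3), and suppose that $\rho_t\le Re^{\Xi-\lambda\gamma t}$ for all $t$, where $0<\lambda\le\beta^2$ and $\Xi\ge0$ is an integrable random variable. Then $\mathbb ES\le R(\mathbb E\Xi+2)/\lambda$, and for $1\le m\le N/2$ and $k\le N-m$,*
$$h_T^k\ \ge\ \underline h-C\frac mN\Upsilon-\frac{CK\beta^2}{\lambda Nd}\,\mathbb E\Big[\Xi+\log\frac{NdL}{\lambda\varsigma_T}\Big].\tag{3}$$
*If moreover $\int\varsigma(y)^{-\epsilon}e^{-\|y\|}dy<\infty$ for some $\epsilon>0$, and $N>CK\beta^2m/(\lambda\epsilon)$, then $\inf_Th_T^k>-\infty$.*

The proof is in Appendix C. The last statement allows the Jacobian to lose rank on a null set.

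If $JJ^\top\succeq2\lambda I$ everywhere, then (4) below gives the convergence hypothesis with $\Xi=0$, and $\varsigma_T^2\ge2\lambda/\beta^2$. Taking $m=1$ yields
$$h_T^{N-1}\ge\underline h-\mathcal O(N^{-1}\log N)\qquad\text{for all }N\ge2,\text{ uniformly in }T.$$
By (2), the order $N^{-1}\log N$ cannot be improved.

## 5 Examples

### 5.1 A worst-case energy

**Proposition 5.1.** *Let $K\le d$ and $\alpha=0$. There are a smooth bounded $\Phi$ with $\beta=1$ and a number $\gamma_0>0$ with the following property. For all $1\le k<N$ there is an i.i.d. initial law such that, for all $\gamma\le\gamma_0$ and all $T$, (A1)–(A3) hold, $\Upsilon\le CK$, and*
$$h_T^k\le\log16-\frac{Ka}{4N(N-k)d}.$$

*Proof.* Choose a smooth $\phi$ with $|\phi'|\le1$ that equals the identity on $[-2,2]$ and vanishes outside $[-10,10]$. Put $\Phi_i(x)=\phi(x_i)$. Independently for each coordinate of each particle, draw the initial value uniformly from $[-1,1]$ with probability $p=1/(2(N-k))$, and call it active in that case. Otherwise draw it uniformly from $[10,12]$. Then $\rho_0\le\sqrt K$, which determines $\gamma_0$.

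The coordinates evolve independently. Fix $i\le K$, and suppose that $j$ particles are active in coordinate $i$. Inactive values never move. Active values undergo a common translation that multiplies their mean by $1-\gamma j/N$ at each step, so they stay in $[-2,2]$. Hence $\gamma\sum_t|\overline\Phi_i(\boldsymbol X_t)|\le1$ and $S\le K$. Since $1\le\sigma\le12$ and $h_0\ge\log2$, we get $\Upsilon\le CK$.

Condition on the activity pattern of the first $k$ particles and on whether any other particle is active. This lowers the entropy by at most $(k+1)\log2$, and it confines each of the $k$ values to a known interval of length $4$. With probability $(1-p)^{N-k}\ge1/2$, no other particle is active. The $k$ values are then the image of a uniform vector under a linear map of determinant $(1-\gamma j/N)^T\le e^{-aj/N}$, where $j$ has mean $kp$.

The entropy of coordinate $i$ is therefore at most $k\log16-akp/(2N)$. Each coordinate $i>K$ contributes at most $k\log4$. Summing over coordinates gives the claim. ∎

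This matches the term linear in $a$ in Theorem 4.1, with $m=\min(N-k,\lfloor N/2\rfloor)$, up to an absolute constant for all $N$, $k$ and $K\le d$. For $k=1$ it shows that the entropy of one sample can tend to $-\infty$ as soon as $a/N^2\to\infty$.

### 5.2 The AR(1) energy

The running example of [8] is
$$\Phi(x)=\Big(\frac1d\sum_{i=2}^dx_ix_{i-1},\ \frac1d\sum_{i=1}^dx_i^2\Big).$$
Write $c_j=\cos(\pi j/(d+1))$ for $1\le j\le d$.

**Proposition 5.2.** *Let $d\ge2$ and $\alpha=\alpha_2(\varphi,1)$, with $\alpha_2>0$, $|\varphi|<c_1$ and $\varphi\notin\{c_1,\dots,c_d\}$. Fix $N\ge1$ and $R>0$, and start from Gaussian white noise conditioned on $\rho_0\le R$. For all sufficiently small $\gamma$,*
$$\limsup_{T\to\infty}h_T^N/T<0,\qquad\text{while}\qquad\inf_Th_T^k>-\infty\quad\text{for every }k<N.$$

The entropy of an MGDM sample ($N=1$) thus collapses linearly, and that of an MF–MGDM sample stays bounded already for $N=2$. The proof is in Appendix D.

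## 6 Limitations

As in [8], the energy must be twice differentiable, and Theorem 4.1 is informative only when the accumulated residual is controlled. We do not claim that its term in $\Lambda\sqrt{1+a}$ is sharp. The initial law in Proposition 5.1 is not Gaussian, so a better general bound for white noise is not excluded. Our results concern entropy only and say nothing about the likelihood part of the KL divergence.

## 7 Conclusions

The linear entropy loss in MF–MGDM lies mostly in the dependence between particles. With a bounded accumulated residual, the samples keep their entropy for order $N^2$ steps, and in the worst case no longer. For nondegenerate, geometrically converging descents they keep it indefinitely, which supports running the sampler to convergence.

## Appendix A – Basic estimates and proof of Proposition 3.1

Put $z=\boldsymbol x/\sqrt N$, $r(z)=\overline\Phi(\sqrt Nz)-\alpha$ and $A=Dr$. The columns of $A$ belonging to particle $n$ form the matrix $J(x^{(n)})/\sqrt N$. Hence $\|A\|\le\beta$, $A$ is $\eta$-Lipschitz, and $G_t=(AA^\top)(z_t)$. The update becomes $g(z)=z-\gamma A(z)^\top r(z)$.

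**One trajectory.** Let $\Delta_t=z_{t+1}-z_t$. At $z_t$ we have
$$\|r+A\Delta_t\|^2\le\rho_t^2-(2-\gamma\beta^2)\|\Delta_t\|^2/\gamma,\qquad \rho_{t+1}\le\|r+A\Delta_t\|+\eta\|\Delta_t\|^2/2 .$$
If $0<\rho_t\le R$, it follows that $\rho_{t+1}\le\rho_t-(2-\gamma L)\|\Delta_t\|^2/(2\gamma\rho_t)$. By induction $\rho_t$ is nonincreasing, and
$$\|\Delta_t\|^2\le2\gamma\rho_t(\rho_t-\rho_{t+1})\le2\gamma(\rho_t^2-\rho_{t+1}^2).\tag{4}$$
In particular, $G_t\succeq2\lambda I$ implies $\rho_{t+1}\le(1-\gamma\lambda)\rho_t$.

Summation by parts and monotonicity give
$$\sum_{t<T}(t+1)^2\|\Delta_t\|^2\le2\gamma\sum_{t<T}(2t+1)\rho_t^2\le2\gamma\Big(\sum_{t<T}\rho_t\Big)^2 .$$
Let $\ell_t=\sum_{s=t}^{T-1}\|\Delta_s\|$ be the remaining path length. From $\|\Delta_t\|\le\gamma\beta\rho_t$ and Cauchy–Schwarz,
$$\ell_0\le\beta S,\qquad\gamma\beta\sum_{t<T}\ell_t=\gamma\beta\sum_{t<T}(t+1)\|\Delta_t\|\le\sqrt{2a}\,S.\tag{5}$$

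**Two trajectories.** Primes refer to a second trajectory with $\rho'_0\le R$. Let $\delta_t=z_t-z_t'$, and let $\tilde A_t$ be the average of $A$ over the segment $[z'_t,z_t]$. Then $r(z_t)-r(z'_t)=\tilde A_t\delta_t$, and $\tilde A_t$ is within $\eta\|\delta_t\|/2$ of both $A(z_t)$ and $A(z'_t)$. Therefore
$$\delta_{t+1}=(I-\gamma\tilde A_t^\top\tilde A_t)\delta_t+e_t,\qquad\|e_t\|\le\varepsilon_t\|\delta_t\|,\qquad\varepsilon_t=\gamma\eta\,\frac{\rho_t+\rho'_t}{2}.\tag{6}$$
The Lipschitz bound on $A$ also gives
$$\|\tilde A_{t+1}^\top\tilde A_{t+1}-\tilde A_t^\top\tilde A_t\|\le\beta\eta\,(\|\Delta_t\|+\|\Delta'_t\|).\tag{7}$$
By (6), $\|\delta_{t+1}\|\ge\frac34\|\delta_t\|$. So $g$ is injective on the invariant set $\{\|r\|\le R\}$.

**Proof of Proposition 3.1.** We have $Dg(z_t)=I-\gamma A^\top A-\gamma\mathcal H_t$, where $\mathcal H_t=\sum_ir_i\nabla^2r_i$ is symmetric with norm at most $\eta\rho_t$. Thus
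$$Dg(z_t)\succeq\Big(1-\frac{\gamma\eta\rho_t}{1-\gamma\beta^2}\Big)(I-\gamma A^\top A)\succ0 .$$
Using $\log(1-u)\ge-u/(1-u)$, we obtain
$$\log\det Dg(z_t)\ \ge\ -\frac{Nd\gamma\eta\rho_t}{1-\gamma L}+\log\det(I_K-\gamma G_t)\ \ge\ -\frac{Nd\gamma\eta\rho_t+K\gamma\beta^2}{1-\gamma L}.\tag{8}$$
In the other direction, $\log\det Dg(z_t)\le\operatorname{Tr}(Dg(z_t)-I)\le Nd\gamma\eta\rho_t-\gamma\operatorname{Tr}G_t$. Injectivity justifies the change of variables $H(Z_T)=H(Z_0)+\sum_{t<T}\mathbb E\log\det Dg(Z_t)$, and both bounds follow. ∎

Since $Z_T$ has finite entropy and finite second moment, all its marginals have finite entropy.

**Splitting the batch.** Write $Z_t=(U_t,Y_t)$, where $Y_t\in\mathbb R^\nu$, $\nu=md$, contains the last $m$ particles. Let $B$ denote the corresponding $K\times\nu$ block of $A$, and put $h'=h_\sigma-\frac12\log N$.

For a random vector $Y\in\mathbb R^\nu$, Gibbs' inequality with a density proportional to $\exp(-\nu\|y\|/\mathbb E\|Y\|)$, together with Stirling's bounds, gives
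$$H(Y)\le\tfrac12+\tfrac\nu2\log\big(2\pi e(\mathbb E\|Y\|)^2/\nu\big).$$
Now $\mathbb E\|Y_0\|\le\sigma\sqrt{\nu/N}$ and $\|Y_t-Y_0\|\le\beta\sqrt{m/N}\,S$. Hence, for any random time $t\le T$,
$$H(Y)\le\nu h'+\tfrac12+\nu\Gamma+\sigma^{-1}\sqrt{\nu N}\ \mathbb E\|Y-Y_t\|.\tag{9}$$

Both theorems will follow from estimates of the form
$$H(U_T)\ge H(Z_0)-\nu h'-\frac{Nd\Lambda}{1-\gamma L}-3\nu\Gamma-\mathcal E,\qquad\mathcal E\ge0.\tag{10}$$
Indeed, undoing the scaling, dividing by $(N-m)d\ge Nd/2$ and applying Han's inequality turns (10) into
$$h_T^k\ge h_T^{N-m}\ge\underline h-6\frac mN\Upsilon-\frac{2\mathcal E}{Nd}.\tag{11}$$

## Appendix B – Proof of Theorem 4.1

We need three lemmas. The first says that a difference of trajectories that ends with a component in a contracting direction has been contracted almost throughout the descent.

**Lemma B.1.** *Let $M_0,\dots,M_T$ be symmetric with spectra in $[1-\gamma\beta^2,1]$. Let $\delta_{t+1}=M_t\delta_t+e_t$ with $\|e_t\|\le\varepsilon_t\|\delta_t\|$, where $\varepsilon_t$ is nonincreasing and $\varepsilon_0+\gamma\beta^2\le1/4$. Put*
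$$b_t=\varepsilon_t+\sum_{s=t}^{T-1}\|M_{s+1}-M_s\|.$$
*Let $\mu\in[1-\gamma\beta^2,1]$, and let $\pi$ be the spectral projector of $M_T$ for eigenvalues at most $\mu$. If $\|\pi\delta_T\|\ge\kappa\|\delta_T\|$ with $0<\kappa\le1$, then*
$$\|\delta_T\|\le\frac2\kappa\,\mu^T\|\delta_0\|\exp\Big(\frac6\kappa\sum_{t<T}b_t+2\sqrt a\sum_{t<T}\varepsilon_t\Big).$$

*Proof.* Assume $\delta_0\ne0$. Put $q_t=\|\delta_{t+1}\|/\|\delta_t\|\ge3/4$ and $p_t=\|M_t\delta_t\|/\|\delta_t\|$, so that $|p_t-q_t|\le\varepsilon_t$.

We first show that $p_t$ is nearly nondecreasing. Normalize $\|\delta_t\|=1$ and write $M_t\delta_t=c\delta_t+v$ with $v\perp\delta_t$. Since $M_t\succeq0$,
$$\langle\delta_{t+1},(M_t-c)\delta_{t+1}\rangle\ge2c\langle v,v+e_t\rangle-c\|v+e_t\|^2=c\,(\|v\|^2-\|e_t\|^2).$$
We have $q_t\le1+\varepsilon_t\le4c/3$, and so $1/(2c)\le c/q_t^2\le2$. Dividing by $q_t^2$ gives
$$\frac{\langle\delta_{t+1},M_t\delta_{t+1}\rangle}{\|\delta_{t+1}\|^2}\ge c+\frac{\|v\|^2}{2c}-2\varepsilon_t^2\ge p_t-2\varepsilon_t^2 .$$
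Hence $p_t\le p_{t+1}+\|M_{t+1}-M_t\|+2\varepsilon_t^2$. For $t\le u<T$ this yields
$$q_t\le q_u+2b_t+2\sum_{s=t}^{T-1}\varepsilon_s^2.\tag{12}$$

Let $u$ be the last index with $q_u\le\mu+2b_u/\kappa$, or $u=-1$ if there is none. Since $b_t$ and $\varepsilon_t$ are nonincreasing and $\mu\ge3/4$, (12) gives
$$\sum_{t\le u}\log\frac{q_t}\mu\le\frac{16}{3\kappa}\sum_tb_t+\frac83\sum_s(s+1)\varepsilon_s^2\le\frac6\kappa\sum_tb_t+3\Big(\sum_t\varepsilon_t\Big)^2 .$$

For the remaining steps let $\theta_t=\|\pi\delta_t\|/\|\delta_t\|$. Applying $\pi$ to the recursion gives $q_t\theta_{t+1}\le\mu\theta_t+b_t$. For $t>u$ we have $b_t\le\kappa(q_t-\mu)/2$, and so
$$q_t(\theta_{t+1}-\kappa/2)\le\mu(\theta_t-\kappa/2).$$
Iterating, with $\theta_T\ge\kappa$ and $\theta_{u+1}\le1$, we get $\prod_{t>u}(q_t/\mu)\le2/\kappa$.

We also have the crude bound $\sum_t\log(q_t/\mu)\le\sum_t\varepsilon_t+4a/3$. The lemma follows by taking the better of the two bounds, since $\min(3x^2,4a/3)\le2x\sqrt a$ for $x\ge0$. ∎

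The second lemma finds suitable directions within the last $m$ particles. We write $\operatorname{Tr}(\cdot)_+$ for the sum of the positive eigenvalues of a symmetric matrix.

**Lemma B.2.** *Let $A$ be a matrix with $K$ rows, $B$ its last $\nu$ columns, and $\kappa>0$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $AA^\top$, and $\pi_i$ the spectral projector of $A^\top A$ for eigenvalues at least $\lambda_i$. There are a set $\mathcal I=\{i_1<i_2<\cdots\}\subset\{1,\dots,K\}$ of size at most $\nu$ and an orthonormal basis $f_1,\dots,f_\nu$ of $\{0\}\times\mathbb R^\nu$ such that*

1. *$\|\pi_{i_j}\delta\|\ge\kappa\|\delta\|$ for all $j\le|\mathcal I|$ and $\delta\in\operatorname{span}(f_1,\dots,f_j)$;*
2. *$\sum_{i\notin\mathcal I}\lambda_i\le\operatorname{Tr}(2AA^\top-\kappa^{-2}BB^\top)_+$.*

*Proof.* Let $F_i$ be the span of the first $i$ eigenvectors of $AA^\top$, and let $Q(u)=\|B^\top u\|^2-\kappa^2\|A^\top u\|^2$. Starting from $V_0=\{0\}$, extend $V_{i-1}$ to a maximal subspace $V_i\subset F_i$ on which $Q$ is positive definite. Maximality gives $V_i\cap F_{i-1}=V_{i-1}$, so the dimension grows by at most one at each step. Let $\mathcal I$ be the set of indices at which it grows.

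The map $B^\top$ is injective on $V_K$. We can therefore choose the basis so that $f_1,\dots,f_j$ span $\{0\}\times B^\top V_{i_j}$. For $u\in V_{i_j}$ and $\delta=(0,B^\top u)$, the vector $A^\top u$ lies in the range of $\pi_{i_j}$, and
$$\langle\delta,A^\top u\rangle=\|\delta\|^2\ge\kappa\|\delta\|\,\|A^\top u\|.$$
This proves the first claim.

Let $i$ be the $j$th index outside $\mathcal I$. The $Q$-orthogonal complement of $V_i$ in $F_i$ has dimension $j$, and $Q\le0$ on it by maximality. On this subspace,
$$2\|A^\top u\|^2-\kappa^{-2}\|B^\top u\|^2\ge\|A^\top u\|^2\ge\lambda_i\|u\|^2.$$
By Courant–Fischer, the $j$th largest eigenvalue of $2AA^\top-\kappa^{-2}BB^\top$ is at least $\lambda_i$. Summing over $j$ proves the second claim. ∎

The construction is semialgebraic, so $\mathcal I$ and the basis can be chosen as Borel functions of $A$. The third lemma is the source of the factor $1/m$.

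**Lemma B.3.** *Let $\hat G$ be the average of $JJ^\top$ over the last $m$ particles at time $T$. Then $\mathbb E\operatorname{Tr}(G_T-2\hat G)_+\le K\beta^2/m$.*

*Proof.* Condition on the unordered batch. By exchangeability, $\hat G$ is the mean of a uniform sample without replacement from the matrices $P_n=(JJ^\top)(X_T^{(n)})$, whose mean is $G=G_T$. All $P_n$ vanish on $\ker G$, so we work on the range of $G$. There
$$G-2\hat G\preceq G-2\hat G+\hat GG^{-1}\hat G=(\hat G-G)G^{-1}(\hat G-G),$$
and hence $\operatorname{Tr}(G-2\hat G)_+\le\|G^{-1/2}(\hat G-G)\|_F^2$. By the variance formula for a sample mean and $P_n^2\preceq\beta^2P_n$, the expectation of the right side is at most $(mN)^{-1}\sum_n\operatorname{Tr}(G^{-1}P_n^2)\le K\beta^2/m$. ∎

**Proof of the theorem.** Set
$$\kappa^2=\frac m{4N},\qquad\frac1w=\frac{\gamma T\beta\eta}{\kappa^2}+\frac{\sqrt{\nu N}}\sigma,\qquad\mathcal B=\frac am+\Lambda\sqrt{\frac{N(1+a)}m}+\log(Nd).$$

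*Step 1: localization.* Partition $\mathbb R^\nu$ into cubes of side $\zeta=2w/\sqrt\nu$, so that each has diameter $2w$. Let $W$ be the centre of the cube containing $Y_T$. A point drawn uniformly from that cube has entropy $H(W)+\nu\log\zeta$ and lies within $2w$ of $Y_T$. By (9),
$$H(W)+\nu\log\zeta\le\nu h'+\nu\Gamma+\tfrac52.\tag{13}$$

Apply Lemma B.2 to $A_*=A(U_T,W)$, and put $\mu_i=1-\gamma\lambda_i$. The numbers $\mu_i$, the set $\mathcal I$ and the basis are functions of $(U_T,W)$. Let $y_1,\dots,y_\nu$ be the coordinates of $Y_T$ in this basis.

*Step 2: one coordinate.* Fix $j\le\min(K,\nu)$ and let $\mathcal F_j=\sigma(U_T,W,y_{j+1},\dots,y_\nu)$. Given $\mathcal F_j$, draw an independent copy of the whole trajectory from its conditional law. Put $\bar S=(S+S')/2$, so that $\mathbb E\bar S=\mathbb ES$.

On the event $j\le|\mathcal I|$ we have $\delta_T\in\operatorname{span}(f_1,\dots,f_j)$. Lemma B.1 thus applies to (6) with $M_t=I-\gamma\tilde A_t^\top\tilde A_t$ for $t<T$, $M_T=I-\gamma A_*^\top A_*$ and $\mu=\mu_{i_j}$. Since $\|\tilde A_T-A_*\|\le\eta w$, (5) and (7) give
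$$\sum_tb_t\le\eta\bar S(1+2\sqrt{2a})+2\gamma T\beta\eta w\le3\eta\bar S\sqrt{1+a}+2\kappa^2,\qquad\|\delta_0\|\le2w+2\beta\bar S.$$
Consequently $|y_j-y'_j|\le\chi e^\Theta$, where $\chi=2w\mu_{i_j}^T$ and
$$\Theta=\log(1+\beta\bar S/w)+\log(2/\kappa)+6+20\,\eta\bar S\sqrt{1+a}/\kappa\ \ge0.$$

We have $\beta\,\mathbb ES/w\le4Na\Lambda+Nd\Gamma$, and
$$\log(1+4Na\Lambda+Nd\Gamma)\le\log(4Nd)+\log m+a/m+\Lambda+\Gamma .$$
Jensen's inequality therefore gives $\mathbb E\Theta\le\Gamma+C\mathcal B$.

For each value of $y'_j$, apply Gibbs' inequality with the probability density
$$y\mapsto(4\chi)^{-1}\min\{1,\chi^2/(y-y_j')^2\},$$
and then average over $y'_j$. On the event $j\le|\mathcal I|$, the entropy of the conditional law of $y_j$ given $\mathcal F_j$ is thus at most
$$\log(4\chi)+2\mathbb E[\Theta\mid\mathcal F_j]=\log\zeta+\log(4\sqrt\nu)+T\log\mu_{i_j}+2\mathbb E[\Theta\mid\mathcal F_j].\tag{14}$$

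*Step 3: all coordinates.* Given $(U_T,W)$, the vector $(y_j)_{j>|\mathcal I|}$ lies in an orthogonal projection of a cube of side $\zeta$. The volume of a projected unit cube is the sum of the absolute maximal minors of the matrix formed by an orthonormal basis of the target subspace. The squares of these minors sum to one by Cauchy–Binet. Our projection therefore has volume at most
$$\zeta^{\nu-|\mathcal I|}\binom{\nu}{|\mathcal I|}^{1/2}\le\zeta^{\nu-|\mathcal I|}\nu^{|\mathcal I|/2}.$$
Now use $H(Y_T\mid U_T)\le H(W)+H(Y_T\mid U_T,W)$, the chain rule, (13) and (14). At most $\min(K,\nu)$ terms of type (14) occur, so
$$H(Y_T\mid U_T)\le\nu h'+3\nu\Gamma+T\,\mathbb E\sum_{i\in\mathcal I}\log\mu_i+CK\mathcal B.\tag{15}$$

*Step 4: cancellation.* We have $\|G_t-A_*A_*^\top\|\le2\beta\eta(\ell_t+w)$. The first inequality in (8), Weyl's inequality and (5) give
$$H(Z_T)\ge H(Z_0)-\frac{Nd\Lambda}{1-\gamma L}+T\,\mathbb E\sum_{i=1}^K\log\mu_i-\frac83K\big(\Lambda\sqrt{2a}+\kappa^2\big).\tag{16}$$
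When (15) is subtracted from (16), the terms with $i\in\mathcal I$ cancel.

It remains to bound the other terms. At $Z_T$, the matrix $2AA^\top-\kappa^{-2}BB^\top$ equals $2(G_T-2\hat G)$. Moving to $(U_T,W)$ changes only the block $B$, and so changes this matrix by at most $2\beta\eta w/\kappa^2$ in norm. By Lemmas B.2 and B.3,
$$-T\,\mathbb E\sum_{i\notin\mathcal I}\log\mu_i\le\frac43\gamma T\Big(\frac{2K\beta^2}m+\frac{2K\beta\eta w}{\kappa^2}\Big)\le\frac83K\Big(\frac am+1\Big).$$
Thus $H(U_T)=H(Z_T)-H(Y_T\mid U_T)$ satisfies (10) with $\mathcal E=CK\mathcal B$, and (11) completes the proof. ∎

## Appendix C – Proof of Theorem 4.2

Summing $\rho_t\le R\min(1,e^{\Xi-\lambda\gamma t})$ gives the bound on $\mathbb ES$. To prove (3), we may assume $\mathbb E\log(1/\varsigma_T)<\infty$. In this appendix $\kappa=\varsigma_T\sqrt{m/N}$, so that $(BB^\top)(z_T)\succeq\beta^2\kappa^2I$.

*Step 1: a settling time.* Define
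$$D_t=\gamma\eta\sum_{s=t}^{T-1}(\rho_s+2\beta\ell_s),\qquad t_*=\min\Big\{t\le T:\ D_t\le\frac{\kappa^2}{10Nd}\Big\}.$$
The minimum exists because $D_T=0$. Summing geometric series gives $D_t\le10(L/\lambda)^2e^{\Xi-\lambda\gamma t}$, and hence
$$\gamma t_*\le\gamma+\frac1\lambda\Big(\Xi+\log\frac{100NdL^2}{\lambda^2\kappa^2}\Big).\tag{17}$$

Round $t_*$ up to a multiple of $\lceil1/(\gamma\beta^2)\rceil$, truncate at $T$, and call the result $\tau$. Then $\gamma\beta^2\tau\le\gamma\beta^2t_*+2$. The entropy of a nonnegative integer variable is at most its mean plus one, so $H(\tau)\le\gamma\beta^2\mathbb Et_*+2$.

*Step 2: the map $z_0\mapsto(U_T,Y_t)$ is injective on $\{\tau=t,\ \kappa>0\}$.* Take two trajectories in this set with the same image, labelled so that $\kappa\ge\kappa'$. Then $\delta_t$ is supported on the $U$-coordinates and $\delta_T$ on the $Y$-coordinates. Moreover, $\eta\|\delta_T\|\le\eta(\ell_t+\ell'_t)\le\beta(D_t+D'_t)\le\beta\kappa$.

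The $K$th singular value of the $Y$-block of $\tilde A_T$ is therefore at least $\beta\kappa/2$. Every unit vector in the range of $\tilde A_T^\top$ thus has a $Y$-component of norm at least $\kappa/2$. Let $\pi$ project onto this range, and let $M=I-\gamma\tilde A_T^\top\tilde A_T$. Since $M^{T-t}\succeq I-\pi$,
$$\langle\delta_t,M^{T-t}\delta_t\rangle\ge\kappa^2\|\delta_t\|^2/4 .$$
On the other hand, (6), (7) and $\|M\|\le1$ give
$$\|\delta_T-M^{T-t}\delta_t\|\le\big(e^{(D_t+D'_t)/2}-1\big)\|\delta_t\|\le\kappa^2\|\delta_t\|/5 .$$
As $\langle\delta_t,\delta_T\rangle=0$, we conclude that $\delta_t=0$, and hence $\delta_0=0$.

*Step 3: its Jacobian.* The determinant of this map is $\det(\partial U_T/\partial U_t)\prod_{s<t}\det Dg(z_s)$. Now let $M=I-\gamma(A^\top A)(z_T)$. On $\{\tau=t\}$, the matrix $\partial z_T/\partial z_t$ is within $e^{D_t}-1\le2D_t$ of $M^{T-t}$.

By the projection argument of Step 2, applied to $A(z_T)$, the $U$-block of $M^{T-t}$ has all eigenvalues at least $\kappa^2$. All but at most $K$ of them equal one. Weyl's inequality for singular values gives
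$$|\det(\partial U_T/\partial U_t)|\ge(\kappa^2-2D_t)^K(1-2D_t)^{Nd}\ge(\kappa^2/2)^K .$$

*Step 4: entropy.* Condition on $\tau$, change variables on each set $\{\tau=t\}$, and use (8). This gives
$$H(U_T,Y_\tau)\ge H(Z_0)-H(\tau)-\frac{Nd\Lambda}{1-\gamma L}-\frac43K\gamma\beta^2\,\mathbb E\tau-K\,\mathbb E\log\frac2{\kappa^2}.$$
Subadditivity gives $H(U_T)\ge H(U_T,Y_\tau)-H(Y_\tau)$, and $H(Y_\tau)\le\nu h'+\frac12+\nu\Gamma$ by (9). Together with (17), this proves (10) with
$$\mathcal E=\frac{CK\beta^2}\lambda\,\mathbb E\Big[\Xi+\log\frac{NdL}{\lambda\varsigma_T}\Big],$$
and (3) follows from (11).

*Step 5: the last statement.* The first moments of the particles are bounded in $T$, because $\mathbb ES$ is. Gibbs' inequality with a density proportional to $\varsigma^{-\epsilon}e^{-\|y\|}$ gives
$$\epsilon\,\mathbb E\log(1/\varsigma_T)\le C_1-md\,h_T^m,$$
with $C_1$ independent of $T$. Here $h_T^m$ is finite by Appendix A. Inserting this in (3) with $k=m$ gives
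$$h_T^m\ge-C_2+\frac{CK\beta^2m}{\lambda\epsilon N}\,h_T^m,$$
with $C_2$ independent of $T$. The coefficient on the right is less than one, so $h_T^m$ is bounded below. Then $\mathbb E\log(1/\varsigma_T)$ is bounded, and (3) gives the claim for every $k\le N-m$. ∎

## Appendix D – Proof of Proposition 5.2

Constants here may depend on $N,d,\alpha,R$ and the initial variance, but not on $T$. The energy is quadratic, so $J$ is globally Lipschitz. Appendix A and the proof of (3) use the bound $\|J\|\le\beta$ only for particles of batches in the convex hull of $\{\|r\|\le R\}$. This set is bounded here, so Proposition 3.1 and (3) apply with a finite $\beta$.

In an orthonormal eigenbasis of the lag-one form, $\Phi(x)=d^{-1}\sum_j\hat x_j^2v_j$ with $v_j=(c_j,1)$. Put $w_j=(Nd)^{-1}\sum_n(\hat x_j^{(n)})^2$. Then
$$r=\sum_jw_jv_j-\alpha,\qquad G=\frac4d\sum_jw_jv_jv_j^\top,\qquad\sum_jw_j\le\alpha_2+R.$$
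One step multiplies $\hat x_j^{(n)}$, for every $n$, by $1-u_j$, where $u_j=(2\gamma/d)\langle v_j,r\rangle$.

Since $|\varphi|<c_1$, we can write $\alpha=\sum_jw_j^*v_j$ with all $w_j^*>0$. In particular, the conditioning event has positive probability. Let
$$V=\sum_j\big(w_j-w_j^*-w_j^*\log(w_j/w_j^*)\big),$$
which is a sum of nonnegative terms. Logarithms of $\chi^2$ variables are integrable, so $\mathbb EV_0<\infty$. For small $\gamma$ we have $|u_j|\le1/2$, so $-\log(1-u_j)\le u_j+u_j^2$, and
$$V_{t+1}-V_t\le-\frac{4\gamma}d\rho_t^2+\sum_j(w_j+2w_j^*)u_j^2\le-\frac{2\gamma}d\rho_t^2 .$$
Hence $V_t\le V_0$ and $\rho_t^2\le dV_0/(2\gamma t)$.

The matrix $G$ is singular only if at most one $w_j$ is nonzero. This cannot happen at $r=0$, because $\varphi\ne c_j$ for all $j$. By compactness, there are $\rho_*>0$ and $\lambda\in(0,\beta^2]$ such that $G\succeq2\lambda I$ whenever $\|r\|\le\rho_*$.

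This holds from the integrable time $t_1=\lceil dV_0/(2\gamma\rho_*^2)\rceil$ onwards. By (4), the convergence hypothesis of Theorem 4.2 is satisfied with $\Xi=\lambda\gamma t_1$. So $\Lambda$ is bounded in $T$ and $\liminf_t\mathbb E\operatorname{Tr}G_t>0$. Proposition 3.1 now gives the linear collapse of $h_T^N$.

Finally, let $N\ge2$. From $V_T\le V_0$ we get $w_j(T)\ge w_j^*e^{-1-V_0/w_j^*}$. For the last particle,
$$\hat x_j(T)^2=\hat x_j(0)^2\,\frac{w_j(T)}{w_j(0)},\qquad JJ^\top=\frac4{d^2}\sum_j\hat x_j^2v_jv_j^\top .$$
The vectors $v_1$ and $v_2$ are linearly independent. With $m=1$, it follows that
$$\varsigma_T^2\ge e^{-C_3(1+V_0)}\min\{\hat x_1(0)^2,\hat x_2(0)^2\}$$
for a constant $C_3$. Therefore $\sup_T\mathbb E\log(1/\varsigma_T)<\infty$, and (3) bounds $h_T^k$ from below, uniformly in $T$, for every $k\le N-1$. ∎
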